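\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\IF}{\mathcal{IF}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tW}{\widetilde W_n}
\begin{document}

\title{Wald-type Tests of Many Restrictions with Optimal Stability under Contiguous Contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A robust Wald-type statistic for $r$ restrictions has a noncentral chi-square limit when a fraction $\eps/\sqrt n$ of the data is contaminated at a point. Whatever the influence function, some point shifts the standardized noncentrality vector by at least $\eps\sqrt r$, so the level is lost once $\eps\gg r^{-1/4}$. For composite hypotheses in general parametric models we construct a reweighted Wald-type statistic and bound its shift under every contaminating distribution. For sub-Gaussian scores the bound is of order $\eps\sqrt{\log r}$. As $r$ grows, the test then keeps the level and the local power of the classical Wald test for all $\eps=o(r^{1/4}/\sqrt{\log r})$. No test allows a larger exponent. In the normal location model we determine the exact limit of the maximin power over all tests and show that the new test attains it.
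\end{abstract}

\section{Introduction}

A robust test should keep its level and its power when a small part of the sample does not follow the model. The usual way to examine this is to let both the alternative and the contamination proportion shrink at the rate $n^{-1/2}$; see Rieder (1978) and Hampel et al.\ (1986). Heritier and Ronchetti (1994) and M\"uller (1998) treated Wald-type tests in this way.

Ghosh et al.\ (2016) analysed the Wald-type tests of Basu et al.\ (2016), which use the minimum density power divergence estimator (MDPDE). Their main result (Theorems 3 and 7) says that, with mass $\eps/\sqrt n$ placed at $x$, the statistic for $r$ restrictions satisfies
\begin{equation}\label{old}
W_n\overset{\mathcal L}{\longrightarrow}\chi^2_r\big(|\delta+\eps S_0(x)|^2\big).
\end{equation}
Here $\delta$ is the standardized local alternative and $S_0$ the standardized influence function. Later extensions to regression and to non-homogeneous data (Basu et al., 2017, 2018) follow the same scheme. Since $S_0$ has identity covariance matrix, $\sup_x|S_0(x)|\ge\sqrt r$. Thus no choice of influence function protects the level beyond the order $\eps\asymp r^{-1/4}$.

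More is known about means. Resende (2024) gave high-dimensional Gaussian approximations for trimmed means of contaminated data. The work closest to ours is Canonne et al.\ (2023), who found the sample complexity of robustly testing a normal mean, with identity covariance, up to polylogarithmic factors. In our notation, their test against oblivious contamination already tolerates $\eps$ near $r^{1/4}$ when $n\ge r^{3/2}$. The hidden factors depend on $n$ as well as on $r$, so that result gives neither a limit law nor the power at contiguous alternatives.

This paper proves two main results.
\begin{enumerate}
\item For composite hypotheses in a general regular model, a reweighted statistic satisfies a version of (\ref{old}) under arbitrary contaminating distributions, with an explicit error (Theorem \ref{main}). For sub-Gaussian scores, $\eps S_0(x)$ is replaced by a vector of length $O(\eps\sqrt{\log r})+o(1)$. The tolerated contamination rises from $r^{-1/4}$ to $r^{1/4}/\sqrt{\log r}$, and no efficiency is lost as $r\to\infty$. Heavier tails are also covered (Corollary \ref{cor}).
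\item In the normal location model, let $|\delta|\sim t\,r^{1/4}$ and $\eps\sqrt{\log r}/r^{1/4}\to s$. If $n\gg r^{3/2}/\log r$, the maximin power over all level $\alpha$ tests tends to
\[
\Phi\big(-z_\alpha+t(t-2s)_+/\sqrt2\big),
\]
and the new test attains this limit whenever it exceeds $\alpha$. The order of the sample size condition is sharp (Theorem \ref{env}).
\end{enumerate}
We know of no earlier result of either kind. The gain concerns large $r$, and none is claimed for a few restrictions.

Section 2 fixes the notation and records two limits on stability. The statistic is built in Section 3, and its level and power are obtained in Section 4. Section 5 treats the maximin problem. Examples, tuning and open points occupy Sections 6--8. The regularity conditions and the longer proofs are in the Appendix.

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm, $Qg=\int g\,dQ$ and $\|Y\|_l=(E|Y|^l)^{1/l}$. The Hellinger distance $h(F,G)$ is the $L^2$ distance between the square roots of the densities. The upper $\alpha$ points of $\mathcal N(0,1)$ and $\chi^2_r$ are $z_\alpha$ and $\chi^2_{r,\alpha}$, where $0<\alpha<1$, and
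\[
\Psi_r(y;\lambda)=P(\chi^2_r(\lambda)>y).
\]
The letter $C$ stands for absolute constants, which may change from line to line.

\subsection{Wald-type Tests under Contiguous Contamination}

Let $F_\theta$, $\theta\in\Theta\subset\mathbb R^p$, have density $f_\theta$ and score $u_\theta$. The null hypothesis is $m(\theta)=0$, where $m:\Theta\to\mathbb R^r$ and $M(\theta)=\partial m^T(\theta)/\partial\theta$ has rank $r$. A simple hypothesis is the case $m(\theta)=\theta-\theta_0$.

Fix $\beta\ge0$. The MDPDE of Basu et al.\ (1998) has influence function
\[
\IF_\theta=J_\beta^{-1}(\theta)\{u_\theta f_\theta^\beta-F_\theta(u_\theta f_\theta^\beta)\},\qquad
J_\beta(\theta)=F_\theta(u_\theta u_\theta^Tf_\theta^\beta),
\]
which we set to zero where it is undefined. Put
\[
\Sigma_\beta(\theta)=F_\theta(\IF_\theta\IF_\theta^T),\qquad
\Sigma^*=M^T\Sigma_\beta M,\qquad
S_\theta=\Sigma^*(\theta)^{-1/2}M^T(\theta)\IF_\theta .
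\]
Then
\begin{equation}\label{ident}
F_\theta S_\theta=0,\qquad F_\theta(S_\theta S_\theta^T)=I_r,\qquad
F_\theta(S_\theta u_\theta^T)=\Sigma^*(\theta)^{-1/2}M^T(\theta).
\end{equation}
The statistic in (\ref{old}) is $W_n=n|\Sigma^*(\widehat\theta_\beta)^{-1/2}m(\widehat\theta_\beta)|^2$, with $\widehat\theta_\beta$ the MDPDE. The choice $\beta=0$ gives the classical Wald statistic.

Let $m(\theta_0)=0$ and $\sqrt n(\theta_n-\theta_0)\to d$. The observations are independent with law
\begin{equation}\label{model}
Q_{\theta_n,H}=(1-\eps_n)F_{\theta_n}+\eps_nH,\qquad \eps_n=\eps/\sqrt n\le1,
\end{equation}
where $H$ is any distribution and may depend on $n$. We set
\[
S_0=S_{\theta_0},\qquad \delta=\Sigma^*(\theta_0)^{-1/2}M^T(\theta_0)d,\qquad
|a|_{\mathcal I}^2=F_{\theta_0}(a^Tu_{\theta_0})^2 .
\]
Conditions (R1)--(R4) are listed in Appendix A.1. They ask for smoothness, identifiability and fourth moments. The influence function need not be bounded, so $\beta=0$ is allowed.

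\subsection{Two Limits on Stability}

If $r\to\infty$ and $\lambda=O(\sqrt r)$, the central limit theorem gives
\begin{equation}\label{clt}
\sup_x\big|\Psi_r(\chi^2_{r,\alpha}+x;\lambda)-\Phi\big(-z_\alpha+(\lambda-x)/\sqrt{2r}\big)\big|\to0 .
\end{equation}
The power is therefore nontrivial on the scale $|\delta|\asymp r^{1/4}$.

By (\ref{ident}), some $x$ has $|S_0(x)|^2\ge r$. This is the classical bound on the self-standardized sensitivity (Hampel et al., 1986, Chapter 4). By (\ref{old}), the worst asymptotic level of $W_n$ is at least $\Psi_r(\chi^2_{r,\alpha};\eps^2r)$. This exceeds $\alpha$ for every $\eps>0$, although the first-order level influence function vanishes, and it tends to one if $\eps r^{1/4}\to\infty$. If the critical value is raised to restore the level, the power on clean data is at most $\alpha$ for all $|\delta|\le\eps\sqrt r$.

The second limit applies to every test. It rests on the familiar overlap of contamination neighbourhoods.

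\begin{proposition}\label{overlap}
Assume (R1) and (R2) with $\beta=0$, and let $\eps>|\delta|/2$. For all large $n$ there are $\theta_n'$, $H$ and $H'$ with $m(\theta_n')=0$ and $Q_{\theta_n,H}=Q_{\theta_n',H'}$. Hence the worst power of any test at $\theta_n$ is at most its worst level.
\end{proposition}

\begin{proof}
Let $d'=\Sigma_0M\Sigma^{*-1}M^Td$, with all matrices evaluated at $\theta_0$. Then $M^T(d-d')=0$ and $|d'|_{\mathcal I}=|\delta|$. The implicit function theorem gives $\theta_n'$ with $m(\theta_n')=0$ and $\sqrt n(\theta_n-\theta_n')\to d'$. The total variation distance between $F_{\theta_n}$ and $F_{\theta_n'}$ is at most $h(F_{\theta_n},F_{\theta_n'})=(|\delta|/2+o(1))/\sqrt n\le\eps_n$. So $(1-\eps_n)\max(f_{\theta_n},f_{\theta_n'})$ has mass at most one. Any probability density above it has both representations.
\end{proof}

\section{The Reweighted Wald-type Test Statistic}

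Choose a threshold $c\ge1$ and an integer $k\ge2$. Split the sample into blocks $0,1,\dots,k$ of size $N=\lfloor n/(k+1)\rfloor$, and let $P_j$ be the empirical distribution of block $j$. Block $0$ serves only to compute a pilot estimator. Its accuracy involves
\[
\omega=\sup_{a\ne0}\frac{|a|_{\mathcal I}}{F_{\theta_0}|a^Tu_{\theta_0}|}\ \ge1 .
\]
By H\"older's inequality, $\omega^2$ is at most the largest kurtosis of $a^Tu_{\theta_0}$.

\begin{lemma}\label{pilot}
Assume (R1) and (R4). There is an estimator $\bar\theta$, computed from block $0$ without knowledge of $\theta_0$ or $\eps$, such that under (\ref{model}), for every sequence $H_n$,
\[
\limsup_{n\to\infty}P\big(\sqrt N|\bar\theta-\theta_n|_{\mathcal I}>\Lambda\big)\le\frac1k,
\qquad \Lambda=Ck\omega(\sqrt p+\eps).
\]
\end{lemma}

\begin{proof}
The construction and the proof are in Appendix A.2.
\end{proof}

Write $F=F_{\bar\theta}$, $S=S_{\bar\theta}$ and $z=\Sigma^*(\bar\theta)^{-1/2}m(\bar\theta)$. Fix a $1/k$-net $V$ of the unit sphere of $\mathbb R^r$ with $|V|\le(1+2k)^r$. For $v\in V$ and a probability vector $\pi$ on $V$, let
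\[
a_v=(v^TS-c)_+,\qquad a_\pi=\sum_{v\in V}\pi_va_v,\qquad w_\pi=\exp(-a_\pi/c).
\]

\begin{definition}
For $j=1,\dots,k$, let $\pi_j$ minimize $(P_j-F)w_\pi$, with the same measurable selection in each block. Put
\[
T_j=\sqrt N\,\{z+(P_j-F)(w_{\pi_j}S)\}.
\]
The reweighted Wald-type statistic is
\[
\tW=r+\frac1{k-1}\sum_{j\ne l}T_j^TT_l
=k|\bar T|^2+r-\frac1{k-1}\sum_{j=1}^k|T_j-\bar T|^2,
\]
where $\bar T=k^{-1}\sum_jT_j$. If these quantities are undefined at $\bar\theta$, set $\tW=0$.
\end{definition}

Each $T_j$ is a standardized one-step estimator of $m(\theta)$, so $k|\bar T|^2$ has the Wald form. The weights act in those directions where the block has more tail mass than the model predicts.

Downweighting along data-chosen directions is the idea of filtering (Diakonikolas et al., 2019). Lugosi and Mendelson (2021) truncate all one-dimensional projections, and Cheng et al.\ (2020) derive robustness from a stationarity condition. Dropping diagonal terms follows Bai and Saranadasa (1996) and Chen and Qin (2010). What is particular to $w_\pi$ is that every projection of $T_j$ along $V$ is dominated by an average whose influence function is at most $c$. This is what yields the sharp constant in Section 5.

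We now state a finite-sample approximation. Regard $\bar\theta$ as fixed, and let blocks $1,\dots,k$ come from $(1-\eps_n)G+\eps_nH$. Generate them from clean observations $X^0_{ji}\sim G$, each replaced by a draw from $H$ independently with probability $\eps_n$. Let $q=4kr$, let $e_i$ be independent random signs, and define
\begin{gather*}
\zeta_{vv'}=(1+|v^TS|/c)\,a_{v'},\qquad
\bar\sigma^2=\max_{v,v'\in V}\max(F\zeta_{vv'}^2,G\zeta_{vv'}^2),\\
A=\min\bigg\{\Big(q\,E\max_{v,v'}\frac1N\sum_{i=1}^N\zeta^2_{vv'}(X^0_{1i})\Big)^{1/2},\
\max_{v,v'}\Big\|\frac1{\sqrt N}\sum_{i=1}^Ne_i\zeta_{vv'}(X^0_{1i})\Big\|_q\bigg\},\\
\mu=\sqrt{kN}(z+GS),\qquad Y_j=\frac1{\sqrt N}\sum_{i=1}^N\{S(X^0_{ji})-GS\}.
\end{gather*}

\begin{theorem}\label{finite}
Suppose that $FS=0$, that $|S|^4$ is integrable under $F$ and $G$, and that $G(SS^T)\preceq4I_r$. For every $H$ there is a nonrandom vector $B$ with
\[
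|B|\le b_N:=\Big(1+\frac1k\Big)(c+2)\eps
+C\sqrt k\,\big\{A+\bar\sigma\sqrt N\,h(F,G)+(c+\sqrt r)\sqrt{\eps_n}\big\}
\]
such that
\[
\|\tW-W^\circ\|_2\le\frac{8b_N(1+|\mu|+b_N)}{\sqrt k},
\]
where
\[
W^\circ=|\mu+B+\sqrt k\,\bar Y|^2+r-\frac1{k-1}\sum_{j=1}^k|Y_j-\bar Y|^2 .
\]
\end{theorem}

\begin{proof}
This is proved in Appendix A.3.
\end{proof}

The $Y_j$ involve only clean data. Thus $H$ enters $W^\circ$ only through the shift $B$.

\section{Level and Power under Arbitrary Contamination}

The tails of the model enter through
\[
\sigma^2(c)=\sup_{|v|=|v'|=1}F_{\theta_0}\big\{(1+|v^TS_0|/c)^2\,(v'^TS_0-c)_+^2\big\}.
\]
This quantity depends only on two-dimensional projections of $S_0$, whereas (\ref{old}) depends on its length.

\begin{theorem}\label{main}
Assume (R1)--(R4), fix $c\ge1$, $k\ge2$ and $\eps\ge0$, and use the pilot of Lemma \ref{pilot}. With an absolute constant $C_0$, put
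\begin{align*}
b&=\Big(1+\frac1k\Big)(c+2)\eps+C_0k^{3/2}\omega\,\sigma(c)(\sqrt p+\eps),\\
\eta&=C_0k^{-1/5}\Big(1+\frac{(|\delta|+b)^2}{\sqrt r}\Big)^{2/5}.
\end{align*}
The following hold under (\ref{model}).
\begin{enumerate}
\item For every sequence $H_n$ there are random vectors $B_n$, depending on the data only through $\bar\theta$, such that $|B_n|\le b$ and
\[
\limsup_{n\to\infty}\sup_y\big|P(\tW>y)-E\,\Psi_r(y;|\delta+B_n|^2)\big|\le\eta .
\]
\item For every critical value $y$,
\begin{align*}
\limsup_{n\to\infty}\sup_HP(\tW>y)&\le\Psi_r\big(y;(|\delta|+b)^2\big)+\eta,\\
\liminf_{n\to\infty}\inf_HP(\tW>y)&\ge\Psi_r\big(y;(|\delta|-b)_+^2\big)-\eta .
\end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}
This is proved in Appendix A.4.
\end{proof}

Taking $\delta=0$ gives the level. To evaluate $b$, let $\kappa_l=\sup_{|v|=1}(F_{\theta_0}|v^TS_0|^l)^{1/l}$.

\begin{corollary}\label{cor}
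Consider a sequence of testing problems satisfying (R1)--(R4), with $r\to\infty$ and $|\delta|=O(r^{1/4})$. Take $k=\lceil\log r\rceil$ and assume one of the following.
\begin{enumerate}
\item[(a)] For fixed $\kappa,\gamma,a>0$, we have $p\omega\le r^a$ and $\kappa_l\le\kappa l^\gamma$ for all $l\ge4$. In this case take $c=e^2\kappa\{(a+4)\log r\}^\gamma$.
\item[(b)] For a fixed $l>4$, we have $\kappa_l=O(1)$ and $p\omega^2=O(r)$. In this case take $c=r^{1/(2l-4)}\log^2r$.
\end{enumerate}
In case (a), $b=O(\eps\log^\gamma r)+o(1)$. In both cases, if $\eps=o(r^{1/4}/c)$, then
\[
\lim_{r\to\infty}\limsup_{n\to\infty}\sup_H
\big|P(\tW>\chi^2_{r,\alpha})-\Psi_r(\chi^2_{r,\alpha};|\delta|^2)\big|=0 .
\]
\end{corollary}

\begin{proof}
For $l\ge4$, $(x-c)_+^2$ is at most $|x|^lc^{2-l}$ and at most $|x|^{l-2}c^{4-l}$. H\"older's inequality then gives $\sigma(c)\le2c(\kappa_l/c)^{l/2}$.

In case (a), take $l=(a+4)\log r$ to get $\sigma(c)\le2c\,r^{-a-4}$, which proves the bound on $b$. In case (b), $\sigma(c)=O(r^{-1/4}\log^{-2}r)$. In both cases $\eps c=o(r^{1/4})$ implies $b=o(r^{1/4})$ and $\eta\to0$. Now apply part 2 of Theorem \ref{main} and (\ref{clt}).
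\end{proof}

For $\beta=0$, $\Psi_r(\chi^2_{r,\alpha};|\delta|^2)$ is the asymptotic power of the classical Wald test on clean data. Every fixed $\eps$ is covered in both cases, while for every fixed $\eps>0$ the worst level of $W_n$ tends to one. Sub-Gaussian scores correspond to $\gamma=1/2$. By Proposition \ref{overlap}, the range of $\eps$ in case (a) is optimal up to the logarithmic factor in every model.

\section{The Maximin Power in the Normal Model}

Let $F_\theta=\mathcal N(\theta,I_r)$ and $m(\theta)=\theta$. Define
\[
\Pi=\sup_\phi\ \inf_{\sqrt n|\theta|\ge\rho}\ \inf_H\ Q_{\theta,H}^{\otimes n}\phi ,
\]
where $\phi$ runs over all randomized tests with $\sup_HQ^{\otimes n}_{0,H}\phi\le\alpha$. In this section $n$, $\rho$ and $\eps$ vary jointly with $r$, and
\[
\varkappa=\Big(\frac{r^{3/2}}{n\log r}\Big)^{1/2}.
\]

\begin{theorem}\label{env}
Let $r\to\infty$, $\rho/r^{1/4}\to t\in(0,\infty)$ and $\eps\sqrt{\log r}/r^{1/4}\to s\in[0,\infty)$.
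\begin{enumerate}
\item If $\varkappa\to0$, then
\[
\Pi\longrightarrow\Phi\Big(-z_\alpha+\frac{t(t-2s)_+}{\sqrt2}\Big).
\]
For $t>2s$ the limit is attained, with worst level at most $\alpha+o(1)$, by the test that rejects when
\[
\tW>\chi^2_{r,\alpha}+\eps^2\log r .
\]
Here $\beta=0$, $c=\sqrt{\log r}$, the pilot is Tukey's median, and $k\to\infty$ with $k/c\to0$ and $k^2\varkappa\to0$.
\item If $\varkappa\to\infty$ and $s>0$, then $\Pi\to\alpha$ for every $t$.
\end{enumerate}
\end{theorem}

\begin{proof}
This is proved in Appendix A.5.
\end{proof}

In part 1 the classical power is retained if and only if $s=0$. Since $n$ may grow arbitrarily fast, the factor $\sqrt{\log r}$ in Corollary \ref{cor}(a) with $\gamma=1/2$ cannot be reduced by any test. Part 2 shows that the formula fails below the sample size $r^{3/2}/\log r$. Its proof sharpens, by a logarithmic factor in this regime, the lower bound of Canonne et al.\ (2023, Theorem 5.1).

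\section{Examples}

We take $\beta=0$. The first two examples extend those of Ghosh et al.\ (2016) to many restrictions. Both families are smooth and identifiable in the sense of (R4), and all moments of their scores are locally bounded. So (R1)--(R4) hold.

\subsection{Test for Independence in the Multivariate Normal Model}

Consider a $D$-variate normal law with unknown means and variances, and test that all correlations vanish. Then $r=D(D-1)/2$, $p=r+2D$ and $S_0=(Z_iZ_j)_{i<j}$, where the $Z_i$ are the standardized coordinates. Every linear combination $Y$ of scores is a Gaussian polynomial of degree at most two. Hypercontractivity gives $\|Y\|_l\le(l-1)\|Y\|_2$.

Hence $\omega\le9$, and Corollary \ref{cor}(a) applies with $\gamma=1$. The new test keeps the classical level and power for $\eps=o(\sqrt D/\log D)$. For every $\beta$, the worst level of $W_n$ tends to one as soon as $\eps\sqrt D\to\infty$.

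\subsection{Test for Exponentiality of Many Components}

Let the $r$ coordinates be independent Weibull variables with unit scale, and test that all shape parameters equal one. The coordinates of $S_0$ are independent and proportional to $1+(1-x_j)\log x_j$, whose $L^l$ norm is at most $Cl^2$. Symmetrization and Khintchine's inequality give $\kappa_l\le Cl^{5/2}$, and so $\omega\le C$. Corollary \ref{cor}(a) applies for $\eps=o(r^{1/4}/\log^{5/2}r)$.

\subsection{Test for a Uniform Multinomial Law}

Some condition on the tails is necessary. For the uniform law on $r+1$ cells, contamination at one cell is itself an alternative in the model, with $|\delta|=\eps\sqrt r$. A test with the classical power function therefore has worst asymptotic level at least $\Psi_r(\chi^2_{r,\alpha};\eps^2r)$. Here $\kappa_4$ is of order $r^{1/4}$, so Corollary \ref{cor} does not apply.

\section{On the Choice of the Tuning Constants}

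The threshold $c$ balances the two terms of $b$. The first is the effect of outliers that hide below the threshold. The second is the price of searching over directions and of the pilot error. The number of blocks $k$ controls the error $\eta$. The choices in Corollary \ref{cor} and Theorem \ref{env} do not involve $\eps$. Its value is needed only to adjust the critical value when $\eps c$ is of order $r^{1/4}$. Since the weights supply the robustness, $\beta=0$ is the natural choice whenever the scores have light projections. These recommendations are asymptotic, and the constants have not been optimized.

\section{Concluding Remarks}

With many restrictions, bounding the influence function protects a Wald-type test only up to $\eps\asymp r^{-1/4}$. Data-chosen weights extend this to $r^{1/4}$, up to a logarithm, for light-tailed scores. In the normal location model they attain the exact maximin power.

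The sharp constant in other models and the boundary case $n\asymp r^{3/2}/\log r$ remain open. Also, the net $V$ is exponentially large in $r$, so the statistic is not practical to compute for large $r$. The low-degree lower bound of Canonne et al.\ (2023, Theorem 1.7) suggests that a computational price is unavoidable for large $\eps$.

\section*{References}
{\small
\begin{description}
\item Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. \emph{Statist. Sinica} 6, 311--329.
\item Basu, A., Ghosh, A., Mandal, A., Mart\'in, N. and Pardo, L. (2017). A Wald-type test statistic for testing linear hypothesis in logistic regression models based on minimum density power divergence estimator. arXiv:1609.07452.
\item Basu, A., Ghosh, A., Mart\'in, N. and Pardo, L. (2018). Robust Wald-type tests for non-homogeneous observations based on minimum density power divergence estimator. arXiv:1707.02333.
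\item Basu, A., Harris, I. R., Hjort, N. L. and Jones, M. C. (1998). Robust and efficient estimation by minimising a density power divergence. \emph{Biometrika} 85, 549--559.
\item Basu, A., Mandal, A., Mart\'in, N. and Pardo, L. (2016). Generalized Wald-type tests based on minimum density power divergence estimators. \emph{Statistics} 50, 1--26.
\item Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Canonne, C. L., Hopkins, S. B., Li, J., Liu, A. and Narayanan, S. (2023). The full landscape of robust mean testing: sharp separations between oblivious and adaptive contamination. arXiv:2307.10273.
\item Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. \emph{Ann. Statist.} 46, 1932--1960.
\item Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. \emph{Ann. Statist.} 38, 808--835.
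\item Cheng, Y., Diakonikolas, I., Ge, R. and Soltanolkotabi, M. (2020). High-dimensional robust mean estimation via gradient descent. \emph{Proc. ICML}.
\item Devroye, L. and Lugosi, G. (2001). \emph{Combinatorial Methods in Density Estimation}. Springer.
\item Diakonikolas, I., Gao, C., Kane, D. M. and Luo, Y. (2026). Adaptive robust confidence sets in high dimensions. arXiv:2610.15723.
\item Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A. and Stewart, A. (2019). Robust estimators in high dimensions without the computational intractability. \emph{SIAM J. Comput.} 48, 742--864.
\item Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{Proc. FOCS}.
\item Ghosh, A., Mandal, A., Mart\'in, N. and Pardo, L. (2016). Influence analysis of robust Wald-type tests. \emph{J. Multivariate Anal.} 147, 102--126. Theorem numbers refer to arXiv:1406.6519.
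\item Hampel, F. R., Ronchetti, E. M., Rousseeuw, P. J. and Stahel, W. A. (1986). \emph{Robust Statistics: The Approach Based on Influence Functions}. Wiley.
\item Heritier, S. and Ronchetti, E. (1994). Robust bounded-influence tests in general parametric models. \emph{J. Amer. Statist. Assoc.} 89, 897--904.
\item Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\item Lugosi, G. and Mendelson, S. (2021). Robust multivariate mean estimation: the optimality of trimmed mean. \emph{Ann. Statist.} 49, 393--410.
\item M\"uller, C. (1998). Optimum robust testing in linear models. \emph{Ann. Statist.} 26, 1126--1146.
\item Resende, L. (2024). Robust high-dimensional Gaussian and bootstrap approximations for trimmed sample means. arXiv:2410.22085.
\item Rieder, H. (1978). A robust asymptotic testing model. \emph{Ann. Statist.} 6.
\item Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.} 13, 768--774.
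\end{description}}

\appendix
\section{Appendix}

\subsection{Regularity Conditions}

The sample space is a Borel subset of a Euclidean space, $\Theta$ is open, and all functions of $(\theta,x)$ are jointly measurable.
\begin{itemize}
\item[(R1)] The map $\theta\mapsto\sqrt{f_\theta}$ is continuously differentiable in $L^2$, with derivative $\frac12u_\theta\sqrt{f_\theta}$. The Fisher information at $\theta_0$ is positive definite.
\item[(R2)] Near $\theta_0$, $m$ is continuously differentiable, $M$ has rank $r$, $J_\beta$ and $\Sigma_\beta$ are finite and nonsingular, and $\Sigma_\beta$ is continuous.
\item[(R3)] For $F_{\theta_0}$-almost every $x$, $S_\theta(x)$ is continuous at $\theta_0$. The variables $|S_{\theta'}(X)|^4$, $X\sim F_\theta$, are uniformly integrable over $\theta,\theta'$ in a neighbourhood of $\theta_0$.
\item[(R4)] If the Kolmogorov distance between $F_{\theta^{(j)}}$ and $F_{\theta_0}$ tends to zero, then $\theta^{(j)}\to\theta_0$.
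\end{itemize}

\subsection{Proof of Lemma \ref{pilot}}

We use two minimum distance steps, the second in the manner of Yatracos (1985). Let $P'$ and $P''$ be the empirical distributions of the two halves of block $0$. To ensure measurability, all minimizations are over rational points of $\Theta$, to within $1/n$. By (R1), restricting to rational points does not change the infima.

Let $\theta^*$ minimize the Kolmogorov distance between $P'$ and $F_\theta$. The triangle inequality shows that $F_{\theta^*}$ is within $O_P(n^{-1/2})$ of $F_{\theta_0}$ in that distance. By (R1), $\theta\mapsto f_\theta$ is continuously differentiable in $L^1$, with derivative $u_\theta f_\theta$. So the distribution function is differentiable at $\theta_0$ in the supremum norm, and its derivative is injective. Together with (R4), this gives $\theta^*-\theta_0=O_P(n^{-1/2})$.

Let $\mathcal A$ consist of the sets $\{a^Tu_{\theta^*}>0\}$, $a\in\mathbb Q^p$, and let $\|\cdot\|_{\mathcal A}$ be the supremum norm over $\mathcal A$. Let $\bar\theta$ minimize $\|P''-F_\theta\|_{\mathcal A}$ subject to $|\theta-\theta^*|<n^{-1/4}$. The event $|\theta_n-\theta^*|<n^{-1/4}$ has probability tending to one. On it,
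\[
\|F_{\bar\theta}-F_{\theta_n}\|_{\mathcal A}\le2\|P''-Q_{\theta_n,H_n}\|_{\mathcal A}+2\eps_n+1/n .
\]
The class $\mathcal A$ has VC dimension at most $p$ and is independent of $P''$. Hence the first norm on the right has expectation at most $C\sqrt{p/N}$ (Devroye and Lugosi, 2001, Chapters 3--4).

On the same event put $a=\bar\theta-\theta_n$. Uniformly on this event, in $L^1$,
\[
f_{\bar\theta}-f_{\theta_n}=a^Tu_{\theta^*}f_{\theta^*}+o(|a|)=a^Tu_{\theta_0}f_{\theta_0}+o(|a|).
\]
Approximate $a$ by rational vectors and use $F_{\theta^*}u_{\theta^*}=0$. For large $n$ this yields
\[
\|F_{\bar\theta}-F_{\theta_n}\|_{\mathcal A}\ge\tfrac12F_{\theta_0}|a^Tu_{\theta_0}|-o(|a|)\ge\frac{|a|_{\mathcal I}}{3\omega}.
\]
Markov's inequality completes the proof.

\subsection{Proof of Theorem \ref{finite}}

In Steps 1--3 we consider one block and drop its index. Let $O$ be the set of replaced observations and $\hat\pi$ the minimizer.

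\emph{Step 1: domination by a bounded influence function.} Define
\[
\psi_{v\pi}=w_\pi(v^TS-a_v+a_\pi)=e^{-a_\pi/c}\{\min(v^TS,c)+a_\pi\}.
\]
Since $1+x\le e^x$,
\begin{equation}\label{psi}
-|v^TS|\le\psi_{v\pi}\le c .
\end{equation}
The derivative of $(P-F)w_\pi$ at $\hat\pi$, in the direction of the vertex $v$, is nonnegative. Differentiation under $F$ is justified because $|S|$ is integrable. Thus $(P-F)\{w_{\hat\pi}(a_{\hat\pi}-a_v)\}\ge0$, that is,
\begin{equation}\label{dom}
v^T(P-F)(w_{\hat\pi}S)\le(P-F)\psi_{v\hat\pi}\qquad(v\in V).
\end{equation}

\emph{Step 2: $\psi_{v\pi}$ is close to $v^TS$ on clean data.} Put $g_{v\pi}=v^TS-\psi_{v\pi}$. With $y=\min(v^TS,c)$,
\[
g_{v\pi}=a_v+\varphi_y(a_\pi),\qquad \varphi_y(a)=y-e^{-a/c}(y+a).
\]
Here $\varphi_y(0)=0$ and, for $a\ge0$,
\begin{equation}\label{lip}
|\varphi_y'(a)|=e^{-a/c}|y/c+a/c-1|\le1+|v^TS|/c .
\end{equation}
So $|g_{v\pi}|\le\zeta_{vv}+\sum_{v'}\pi_{v'}\zeta_{vv'}$, and $g_{v\pi}$ has norm at most $2\bar\sigma$ in $L^2(F)$ and in $L^2(G)$. By the Cauchy--Schwarz inequality,
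\begin{equation}\label{hell}
|(G-F)g_{v\pi}|\le4\bar\sigma\,h(F,G).
\end{equation}

We next show that $\|\Delta\|_2\le CA$, where
\[
\Delta=\max_v\sup_\pi\Big|N^{-1/2}\sum_{i\notin O}\{g_{v\pi}(X_i^0)-Gg_{v\pi}\}\Big| .
\]
Write $\mathbb Gg=N^{-1/2}\sum_{i\le N}e_ig(X_i^0)$. Given $O$, Jensen's inequality lets us add the centred terms with $i\in O$. Symmetrization then gives
\[
\|\Delta\|_2\le2\big\|\max_v\sup_\pi|\mathbb Gg_{v\pi}|\big\|_2 .
\]
Let $\|\cdot\|_{q,e}$ be the $L^q$ norm over the signs alone. The contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) states that
\[
\Big\|\sup_{x\in\mathcal T}\Big|\sum e_i\chi_i(x_i)\Big|\Big\|_{q,e}
\le2\Big\|\sup_{x\in\mathcal T}\Big|\sum e_ix_i\Big|\Big\|_{q,e}
\]
for bounded $\mathcal T\subset\mathbb R^N$ and $1$-Lipschitz functions $\chi_i$ that vanish at zero.

Fix $v$. By (\ref{lip}), the principle applies to $\varphi_y(a_\pi)$ with $x_i=\sum_{v'}\pi_{v'}\zeta_{vv'}(X_i^0)$. It also applies to $a_v$ with $x_i=\zeta_{vv}(X^0_i)$. A linear function of $\pi$ is extremal at a vertex, so
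\[
\big\|\sup_\pi|\mathbb Gg_{v\pi}|\big\|_{q,e}\le4\big\|\max_{v'}|\mathbb G\zeta_{vv'}|\big\|_{q,e}.
\]
Bounding maxima by sums of $q$th powers, we obtain
\[
\|\Delta\|_2\le8\Big\|\Big(\sum_{v,v'}\|\mathbb G\zeta_{vv'}\|_{q,e}^q\Big)^{1/q}\Big\|_2 .
\]
The sum has $|V|^2\le e^q$ terms. Khintchine's inequality, $\|\mathbb G\zeta\|_{q,e}^2\le qN^{-1}\sum_i\zeta^2(X_i^0)$, bounds the right side by $8e$ times the first entry of $A$. Replacing instead the outer norm by $\|\cdot\|_q$ bounds it by $8e$ times the second entry.

\emph{Step 3: expansion of one block.} Let
\[
Y'=N^{-1/2}\sum_{i\notin O}\{S(X_i^0)-GS\},\qquad R'=T-\sqrt N(z+GS)-Y'.
\]
For $\psi=\psi_{v\hat\pi}$ we have
\[
\sqrt N(P-F)\psi=\frac1{\sqrt N}\sum_{i\in O}\{\psi(X_i)-G\psi\}
+\frac1{\sqrt N}\sum_{i\notin O}\{\psi(X^0_i)-G\psi\}+\sqrt N(G-F)\psi .
\]
By (\ref{psi}) and $G|v^TS|\le2$, the first term is at most $(c+2)|O|/\sqrt N$. The second is at most $v^TY'+\Delta$. By (\ref{hell}) and $FS=0$, the third is at most $\sqrt N\{v^TGS+4\bar\sigma h(F,G)\}$.

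The net satisfies $\max_{v\in V}v^Tx\ge(1-\frac1{2k^2})|x|$ for all $x$. Hence (\ref{dom}) gives
\[
|R'|\le\Big(1+\frac1k\Big)\Big\{\frac{(c+2)|O|}{\sqrt N}+\Delta+4\bar\sigma\sqrt N\,h(F,G)\Big\}.
\]
Moreover $\||O|\|_2\le N\eps_n+\sqrt{N\eps_n}$, $\|Y-Y'\|_2^2\le4r\eps_n$ and $\eps_n\sqrt{kN}\le\eps$. Therefore
\[
T_j=\mu/\sqrt k+Y_j+R_j,\qquad \|R_j\|_2\le\varrho:=b_N/\sqrt k,
\]
where the pairs $(Y_j,R_j)$ are independent and identically distributed.

\emph{Step 4: combining the blocks.} Let $B=\sqrt k\,ER_1$, so that $|B|\le b_N$. Put $\tilde R_j=R_j-ER_j$ and $\nu=(\mu+B)/\sqrt k$. Then $T_j=\nu+Y_j+\tilde R_j$, and $W^\circ$ is $\tW$ computed from the vectors $\nu+Y_j$. Hence
\[
\tW-W^\circ=2\nu^T\sum_l\tilde R_l+\frac1{k-1}\sum_{j\ne l}(2Y_j+\tilde R_j)^T\tilde R_l .
\]
The first term has $L^2$ norm at most $2(|\mu|+b_N)\varrho$. Since $\mathrm{Cov}(Y_j)\preceq4I_r$, each summand of the second has norm at most $4\varrho+\varrho^2$. Summands belonging to different unordered pairs are orthogonal, because some index occurs only once in their product. So the second term has norm at most $2(4\varrho+\varrho^2)$. The total is at most $\varrho(2|\mu|+4b_N+8)$, which proves the theorem.

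\subsection{Proof of Theorem \ref{main}}

Let $\mathcal K_n=\{\theta:\sqrt N|\theta-\theta_n|_{\mathcal I}\le\Lambda\}$. We condition on $\bar\theta=\bar\theta_n$, for an arbitrary nonrandom sequence $\bar\theta_n\in\mathcal K_n$. We then apply Theorem \ref{finite} with $G=F_{\theta_n}$.

\emph{The size of the shift.} Both $F$ and $G$ tend to $F_{\theta_0}$ in Hellinger distance. By (R3), the law of $S$ under either one tends to the law of $S_0$ under $F_{\theta_0}$, with $|S|^4$ uniformly integrable. It follows that $G(SS^T)\to I_r$ and $\limsup\bar\sigma\le\sigma(c)$. By Lindeberg's theorem, $Y_j\to\mathcal N(0,I_r)$ in law.

Since $V$ is finite, the $L^1$ law of large numbers for uniformly integrable arrays gives $\limsup A\le\sqrt q\,\sigma(c)$. By (R1), $\limsup\sqrt N\,h(F,G)\le\Lambda/2$. As $q\le4kp$, we obtain $\limsup b_N\le b$ if $C_0$ is large enough.

\emph{The centre.} Truncating $S$ and using (R3) shows that $S\sqrt{f_{\theta_n}}$ and $S\sqrt{f_{\bar\theta_n}}$ tend to $S_0\sqrt{f_{\theta_0}}$ in $L^2$. By $FS=0$, (R1) and (\ref{ident}),
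\begin{align*}
\sqrt n\,GS&=\int S\Big(\sqrt{f_{\theta_n}}+\sqrt{f_{\bar\theta_n}}\Big)\sqrt n\Big(\sqrt{f_{\theta_n}}-\sqrt{f_{\bar\theta_n}}\Big)\\
&=\Sigma^*(\theta_0)^{-1/2}M^T(\theta_0)\sqrt n(\theta_n-\bar\theta_n)+o(1).
\end{align*}
By (R2), $\sqrt n\,z=\Sigma^*(\theta_0)^{-1/2}M^T(\theta_0)\sqrt n(\bar\theta_n-\theta_0)+o(1)$. The pilot cancels in the sum, so $\mu\to\delta'=\sqrt{k/(k+1)}\,\delta$.

\emph{The distribution.} Pass to any subsequence along which $B\to B_\infty$. Then $|B_\infty|\le b$, and $W^\circ$ tends in law to
\[
W^\infty=|\delta'+B_\infty+Z|^2+\Xi,
\]
where $Z\sim\mathcal N(0,I_r)$ and $\Xi\sim r-\chi^2_{r(k-1)}/(k-1)$ are independent. The limit law is continuous, so the distribution functions converge uniformly.

Put $\Gamma=k^{-1/2}\{1+(|\delta|+b)^2/\sqrt r\}$. We have $|\delta'-\delta|\le|\delta|/k$ and $\|\Xi\|_2^2=2r/(k-1)$. With Theorem \ref{finite} this gives
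\[
\big\|W^\infty-|\delta+B_\infty+Z|^2\big\|_2\le C\Gamma\sqrt r,\qquad
\limsup\|\tW-W^\circ\|_2\le C\Gamma\sqrt r .
\]

Any $\chi^2_r(\lambda)$ law gives mass at most $C\sqrt x$ to an interval of length $x\sqrt r$. For $r\ge3$ this holds because it has an independent central $\chi^2_{r-1}$ summand, whose density is at most $C/\sqrt r$. For $r\le2$, condition on all but one normal coordinate, and note that the preimage under squaring of an interval of length $x'$ has measure at most $2\sqrt{x'}$.

Two applications of Chebyshev's inequality now give, for every $x>0$,
\[
\limsup\sup_y\big|P(\tW>y\mid\bar\theta=\bar\theta_n)-\Psi_r(y;|\delta+B_\infty|^2)\big|
\le C(\sqrt x+\Gamma^2/x^2).
\]
The choice $x=\Gamma^{4/5}$ makes the right side $C\Gamma^{2/5}$.

Let $B_n$ be the projection of $B$ on the ball of radius $b$ when $\bar\theta\in\mathcal K_n$, and zero otherwise. Along the subsequence, $B_n\to B_\infty$ too. Since the sequence $\bar\theta_n$ and the subsequence were arbitrary, the bound holds with $B_n$ in place of $B_\infty$, uniformly over $\mathcal K_n$. Integrate over $\bar\theta$ and add the probability $1/k$ from Lemma \ref{pilot}. This proves part 1.

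Part 2 follows by choosing nearly extremal $H_n$, because $\Psi_r(y;\lambda)$ increases with $\lambda$.

\subsection{Proof of Theorem \ref{env}}

\emph{Attainment in part 1.} Fix arbitrary sequences $\theta$ and $H$. We use the following case of Chen et al.\ (2018, Theorem 2.1). If $\eps_n<1/5$ and $r/N$ is below an absolute constant, Tukey's median satisfies $|\bar\theta-\theta|\le C(\sqrt{r/N}+\eps_n)$ with probability at least $1-2e^{-r}$, for all $\theta$ and $H$. Here $\eps_n=o(\sqrt{r/N})$ and $c^2r/N\to0$. We may therefore condition on a pilot with
\[
|\bar\theta-\theta|\le C\sqrt{r/N}\le1/c .
\]
In Theorem \ref{finite} take $G=F_\theta$. Then $S(x)=x-\bar\theta$, $\mu=\sqrt{kN}\,\theta$, the $Y_j$ are standard normal, and $\sqrt N\,h(F,G)\le C\sqrt r$.

Under $F$ or $G$, the vector $S$ is normal with covariance $I_r$ and mean of length at most $1/c$. The event $\{v'^TS>c\}$ thus has probability at most $e^{-(c-1/c)^2/2}\le e\,r^{-1/2}$. For $x,y\ge0$ we have $\Phi(-x-y)\le e^{-xy-y^2/2}\Phi(-x)$. Given the event, $a_{v'}$ therefore exceeds $y$ with probability at most $e^{-cy/2-y^2/2}$. Its conditional $L^l$ norm is at most $C\min(l/c,\sqrt l)$.

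Let $v_\perp$ be the part of $v$ orthogonal to $v'$, so that $v_\perp^TS$ is independent of $v'^TS$. On the event, $|v^TS|\le c+a_{v'}+|v_\perp^TS|$, and so
\[
\zeta_{vv'}\le2a_{v'}+a_{v'}(a_{v'}+|v_\perp^TS|)/c .
\]
The conditional $L^l$ norm of $\zeta_{vv'}$ is therefore at most $Cl/c$. Thus, under $F$ and under $G$,
\[
E\zeta_{vv'}^l\le r^{-1/2}\,l!\,(C/c)^l\qquad(l=2,3,\dots).
\]

Bernstein's inequality in moment form (Boucheron et al., 2013, Theorems 2.3 and 2.10) says the following. If $\xi_1,\dots,\xi_N$ are independent and centred, with $E|\xi_i|^l\le l!\,K_1^2K_2^{l-2}$ for all $l\ge2$, then $\|\sum\xi_i\|_q\le C(K_1\sqrt{Nq}+K_2q)$. Hence
\[
\bar\sigma\le\frac{C}{c\,r^{1/4}},\qquad A\le\frac Cc\Big(r^{-1/4}\sqrt q+\frac q{\sqrt N}\Big).
\]
Also $\eps_n=O(\varkappa r^{-1/2})$ and $kN/n\to1$. Substitution gives
\[
b_N\le\Big(1+\frac1k\Big)(c+2)\eps+O\Big(r^{1/4}\Big\{\frac kc+k^2\varkappa+\sqrt{k\varkappa}\Big\}\Big)
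=(s+o(1))r^{1/4}.
\]

If $|\mu|=O(r^{1/4})$, Theorem \ref{finite} shows that $\tW$ equals a $\chi^2_r(|\mu+B|^2)$ variable plus $o_P(\sqrt r)$. Recall that $\eps^2\log r=(s^2+o(1))\sqrt r$. Under the null hypothesis $\mu=0$, and (\ref{clt}) bounds the level by $\alpha+o(1)$. Under the alternative with $t>2s$ we have $|\mu+B|\ge(t-s-o(1))r^{1/4}$. Since $(t-s)^2-s^2=t(t-2s)$, (\ref{clt}) gives at least the asserted power.

If $|\mu|/r^{1/4}\to\infty$, the same theorem gives $\tW-r=(1+o_P(1))|\mu|^2$, so the power tends to one. By passing to subsequences, these two cases cover all alternatives.

Multiplying the test by a factor $1-o(1)$ makes its worst level at most $\alpha$. For $t\le2s$ the constant test $\phi=\alpha$ suffices.

\medskip
\emph{The converse in part 1.} Let $Z\sim\mathcal N(0,1)$, and let $\ell\ge0$ satisfy $E\ell(Z)=1$. Draw $v$ uniformly from the unit sphere. Then draw $n$ independent observations with density $\ell(v^Tx)$ relative to $\mathcal N(0,I_r)$. Call their joint law $\mathbb P_\ell$.

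Such hidden-direction laws were used by Diakonikolas et al.\ (2017). The next lemma extends the mean-zero comparison of Diakonikolas et al.\ (2026, Lemma 2) to a common nonzero mean. We use that the inner product $\tau$ of two independent uniform unit vectors satisfies
\begin{equation}\label{tau}
Ee^{x\tau}\le e^{x^2/(2r)}\qquad(x\in\mathbb R).
\end{equation}

\begin{lemma}\label{ridge}
Suppose that $\sqrt n\,E\{Z\ell_i(Z)\}=\mu_*$ and $n\,\mathrm{Var}\,\ell_i(Z)=o(r)$ for $i=1,2$, where $\mu_*=O(r^{1/4})$. Then the total variation distance between $\mathbb P_{\ell_1}$ and $\mathbb P_{\ell_2}$ tends to zero.
\end{lemma}

\begin{proof}
Let $L_i$ be the density of $\mathbb P_{\ell_i}$ relative to $\mathcal N(0,I_r)^{\otimes n}$, and let $E_0$ denote expectation under the latter. Put $\upsilon=\max_in\,\mathrm{Var}\,\ell_i(Z)/r$, which tends to zero.

Expand $\ell_i$ in orthonormal Hermite polynomials. At two standard normal variables with correlation $\tau$, those of degree $l\geq1$ have covariance $\tau^l$, and those of different degrees are uncorrelated. Applying the Cauchy--Schwarz inequality to the degrees $l\ge2$ gives
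\[
E_0L_iL_j=E\Big(1+\frac{\mu_*^2\tau+K_{ij}(\tau)}n\Big)^n,\qquad|K_{ij}(\tau)|\le\upsilon r\tau^2 .
\]
Since $|(1+x/n)^n-(1+y/n)^n|\le|x-y|e^{\max(|x|,|y|)}$,
\[
E_0(L_1-L_2)^2\le4\upsilon\,E\big\{r\tau^2\exp(\mu_*^2|\tau|+\upsilon r\tau^2)\big\}.
\]
By (\ref{tau}), $P(\sqrt r|\tau|>x)\le2e^{-x^2/2}$. As $\mu_*^2=O(\sqrt r)$, the last expectation stays bounded.
\end{proof}

Let $s'=\min(s,t/2)$ and $y=(s'/s)\sqrt{\log r}$, with $s'/s=1$ if $s=0$. Put $\ell_+(x)=1\{x>y\}/\Phi(-y)$. The standard bounds on Mills' ratio give
\[
\bar y:=E\{Z\ell_+(Z)\}\in[y,y+1],\qquad E\ell_+^2(Z)\le C(1+y)e^{y^2/2}\le C\sqrt{r\log r}.
\]
In particular $\eps^2E\ell_+^2(Z)=O(r/\sqrt{\log r})=o(r)$. With $\vartheta=\rho/\sqrt n\to0$, define
\[
\ell^{(0)}(x)=1-\eps_n+\eps_n\ell_+(x),\qquad
\ell^{(1)}(x)=(1-\eps_n)e^{\vartheta x-\vartheta^2/2}+\eps_n\ell_+(-x).
\]
Then $\mathbb P_{\ell^{(0)}}$ is a mixture of contaminated null laws, and $\mathbb P_{\ell^{(1)}}$ is a mixture of contaminated alternatives. Both satisfy
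\[
n\,\mathrm{Var}\,\ell^{(i)}(Z)\le2n(e^{\vartheta^2}-1)+2\eps^2E\ell_+^2(Z)=o(r).
\]
Their values of $\sqrt n\,E\{Z\ell^{(i)}(Z)\}$ are
\[
\mu_0=\eps\bar y=(s'+o(1))r^{1/4},\qquad
\mu_1=(1-\eps_n)\rho-\eps\bar y=(t-s'+o(1))r^{1/4}.
\]

Apply Lemma \ref{ridge} to $\ell^{(i)}$ and $\exp\{\mu_ix/\sqrt n-\mu_i^2/(2n)\}$. It shows that $\mathbb P_{\ell^{(i)}}$ is within $o(1)$ of the uniform mixture over $v$ of $\mathcal N(\mu_iv/\sqrt n,I_r)^{\otimes n}$. For these two mixtures $n|\bar X|^2$ is sufficient, with law $\chi^2_r(\mu_i^2)$. This family has a monotone likelihood ratio. The Neyman--Pearson lemma and (\ref{clt}) therefore give
\[
\limsup\Pi\le\Phi\Big(-z_\alpha+\frac{(t-s')^2-s'^2}{\sqrt2}\Big)
=\Phi\Big(-z_\alpha+\frac{t(t-2s)_+}{\sqrt2}\Big).
\]

\medskip
\emph{Part 2.} Let $O$ contain each index independently with probability $\eps_n$, and put $U_i=1\{i\in O\}-\eps_n$. With $v$ uniform on the sphere and $Z_i\sim\mathcal N(0,I_r)$, all independent, let
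\[
X_i=Z_i-(\rho/\eps)U_iv .
\]
Given $v$, this is a contaminated sample with $\theta=\rho v/\sqrt n$. It suffices to show that its law is within $o(1)$ of $\mathcal N(0,I_r)^{\otimes n}$ in total variation.

Since $n\eps_n\to\infty$, the event $\mathcal E=\{\sum U_i^2\le2n\eps_n\}$ has probability tending to one. Let $L$ be the likelihood ratio given $(O,v)$, multiplied by $1_{\mathcal E}$ and averaged over $(O,v)$. It differs from the full likelihood ratio by $P(\mathcal E^c)$ in $L^1$, and $E_0L\to1$. So it is enough to prove $E_0L^2\le1+o(1)$.

Let $\Upsilon=\sum U_iU_i'$, where $U'$ is an independent copy of $U$. If both copies lie in $\mathcal E$, then $|\Upsilon|\le2n\eps_n$. Therefore, by (\ref{tau}),
\[
E_0L^2\le E\big[1\{|\Upsilon|\le2n\eps_n\}\,e^{(\rho/\eps)^2\Upsilon\tau}\big]
\le E\exp\Big(\frac{\rho^4}{2r\eps^4}\Upsilon^21\{|\Upsilon|\le2n\eps_n\}\Big).
\]
The summands of $\Upsilon$ are centred and bounded by one, with total variance at most $n\eps_n^2$. Apply Bennett's inequality with $(1+x)\log(1+x)-x\ge\frac x2\log(1+x)$, and then use the concavity of the logarithm. For $0\le x\le2n\eps_n$ this gives
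\[
P(|\Upsilon|>x)\le2\exp\Big\{-\frac x2\log\Big(1+\frac x{n\eps_n^2}\Big)\Big\}\le2e^{-x^2/(2\varsigma^2)},
\qquad\varsigma^2=\frac{2n\eps_n}{\log(1+2/\eps_n)} .
\]
As $\rho^4/r$ is bounded, we get $E_0L^2\le1+o(1)$ provided that
\[
\frac{2\eps^4}{\varsigma^2}=\eps^2\eps_n\log(1+2/\eps_n)\to\infty .
\]
Now $\eps_n\sqrt r\sim s\varkappa\to\infty$, and $x\log(1+2/x)$ is increasing. So for every fixed $K$ the last expression is eventually at least $\eps^2Kr^{-1/2}\log(1+2\sqrt r/K)$, which tends to $Ks^2/2$. Since $K$ is arbitrary, the proof is complete.

\end{document}
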